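# Zeroth-Order Variance Reduction Without Randomness: Black-Box Reductions with Tight Deterministic Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The black-box reductions of Gu et al. (2021) give accelerated zeroth-order (ZO) algorithms for an average of $n$ smooth functions on $\mathbb R^d$. Their guarantees hold in expectation, and first-order methods provably need randomness to reach the corresponding rates. We show that ZO methods do not need it when $n\le d$. We give two reductions based on a computable optimality gap, together with an accelerated greedy solver. The resulting deterministic algorithms use $\mathcal O(dn\log\frac1\epsilon+d\sqrt{n\hat L/\epsilon})$ function values on convex problems. On $\sigma$-strongly non-convex problems they use $\mathcal O(d(n\sigma+\sqrt{n\sigma\hat L})/\epsilon^2)$ values as $\epsilon\to0$. Here $\hat L=(\frac1n\sum_i\sqrt{L_i})^2$, and the individual smoothness constants $L_i$ need not be known. These bounds improve on deterministic full-gradient methods by a factor of order $\sqrt n$ on ill-conditioned problems. Compared with Gu et al., they replace $\max_iL_i$ by $\hat L$ and remove the logarithmic factor from the leading non-convex term. We also prove lower bounds for deterministic algorithms in high dimension, which match up to absolute constants when the $L_i$ are equal.

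**Keywords:** zeroth-order optimization, black-box reduction, variance reduction, derandomization, query lower bounds

## 1. Introduction

ZO methods are used when a model can be evaluated but not differentiated, as in black-box adversarial attacks and simulation-based learning. Their cost is measured by the *function query complexity*, the number of component values needed to reach a given accuracy. The dimension often exceeds the number of components. For example, an attack may perturb thousands of pixels to fool a classifier on a few dozen images.

Gu et al. (2021) introduced *AdaptRdct-C* and *AdaptRdct-NC*, which reduce convex and non-convex ZO problems to strongly convex ones. Applied to ZO-Varag (Chen et al., 2020), they give the bounds in Tables 1 and 2. The accelerated term grows like $\sqrt n$, and it is obtained by sampling components at random.

In first-order optimization this sampling is essential. Deterministic methods need $\Omega(n\sqrt{LR^2/\epsilon})$ component queries on smooth convex sums in high dimension (Woodworth and Srebro, 2016). Replacing each gradient of such a method by finite differences therefore costs order $dn\sqrt{LR^2/\epsilon}$ values. We know of no better published deterministic bound that is linear in $d$.

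This obstruction can be avoided because values are cheaper than gradients. When $n\le d$, evaluating every component costs no more than estimating one gradient. We construct an accelerated method whose progress can be certified from these values, so it can choose the next gradient greedily.

Throughout, $L_i$ is the smoothness constant of the $i$-th component, and

$$\hat L=\Big(\frac1n\sum_i\sqrt{L_i}\Big)^2\ \le\ \bar L=\frac1n\sum_iL_i\ \le\ \max_iL_i\ \le\ L .$$

If one $L_i$ equals $L$ and the others are at most $L/n^2$, then $\hat L\le4L/n^2$ while $\bar L\ge L/n$.

**Table 1:** Convex problems with $n\le d$ and initial distance $R$.

| Algorithm | Guarantee | Function query complexity |
|---|---|---|
| Accelerated gradient with finite differences | deterministic | $\mathcal O(dn\sqrt{\bar LR^2/\epsilon})$ |
| AdaptRdct-C (ZO-Varag), Gu et al. | in expectation | $\mathcal O(dn\log\frac{LR^2}\epsilon+d\sqrt{nLR^2/\epsilon})$ |
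| ZO-AIVR (Zhang and Tang), regularized | in expectation | $\tilde{\mathcal O}(dn+d\sqrt{n\bar LR^2/\epsilon})$ |
| **Corollary 1** | deterministic | $\mathcal O(dn\log\frac{\bar LR^2}\epsilon+d\sqrt{n\hat LR^2/\epsilon})$ |
| **Theorem 5** | deterministic lower bound | $\Omega(dn\log\frac{\min_iL_iR^2}\epsilon+d\sqrt{n\hat LR^2/\epsilon})$ |

**Table 2:** $\sigma$-strongly non-convex problems with $n\le d$ and initial gap $\Delta$, as $\epsilon\to0$.

| Algorithm | Guarantee | Function query complexity |
|---|---|---|
| Lan et al. (2023) with finite differences | deterministic | $\mathcal O(dn\sqrt{\sigma\bar L}\,\Delta/\epsilon^2)$ |
| SPIDER-SZO (Fang et al.) | in expectation | $\mathcal O(d\sqrt nL\Delta/\epsilon^2)$ |
| AdaptRdct-NC (ZO-Varag), Gu et al. | in expectation | $\tilde{\mathcal O}(d(n\sigma+\sqrt{n\sigma L})\Delta/\epsilon^2)$ |
| **Corollary 2 and Theorem 6** | deterministic | $\Theta(d(n\sigma+\sqrt{n\sigma\hat L})\Delta/\epsilon^2)$ |

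**Contributions.**

1. We give two reductions that pass an optimality certificate between stages. They have no smoothing-error floor, and the non-convex one has no logarithmic factor in its leading term.
2. We give a deterministic accelerated solver that adapts to the unknown $L_i$. A sampled version, which uses the $L_i$, attains the same bounds in expected cost for all $n$ and $d$, and its output is always correct.
3. We prove deterministic lower bounds with unrestricted exact queries. The leading terms match for every choice of $L_1,\dots,L_n$. For equal $L_i$, the convex logarithmic term matches as well.

The results have limits. For $n>d$ our deterministic bounds are weaker (Remark 1). The matching lower bounds need large $d$ and do not cover randomized algorithms. Indeed, Table 2 shows that randomness saves a factor $\sqrt n$ when $\sigma=L$.

## 2. Related Work

**Black-Box Reduction Techniques:** Decreasing a regularizer geometrically is due to Allen-Zhu and Hazan (2016), and the non-convex reduction is an inexact proximal point method. Gu et al. (2021, 2024) adapted both to ZO solvers. We keep these outer schemes and change the quantity that the solver must decrease. Lower models, gap certificates and warm starts also appear in Catalyst with MISO (Lin et al., 2018).

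**Zeroth-Order Optimization:** Accelerated randomized ZO methods for convex sums include ZO-Varag and ZO-AIVR (Zhang and Tang, 2027). With randomness, the logarithm in the first-order convex bound can be lowered to an iterated logarithm (Song et al., 2020). For non-convex sums with many components, recursive estimators are faster than proximal reductions (Fang et al., 2018; Ji et al., 2019). Condat and Richtárik (2025) analyze such an estimator under weak convexity.

**Greedy and Accelerated Methods:** Our update is related to random gradient extrapolation (Lan and Zhou, 2018) and quadratic averaging (Drusvyatskiy et al., 2018). Dünner et al. (2017) select coordinates by duality gaps, without acceleration. Lu et al. (2018) accelerate a greedy coordinate method while retaining a random step. A dependence on $\sum_i\sqrt{L_i}$ is known for randomized coordinate methods (Allen-Zhu et al., 2016). Our addition is a potential for which a fully deterministic choice, made from values alone, gives the accelerated rate.

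**Lower Bounds:** For one function, Dorn et al. (2026) prove a randomized convex bound, and Wu et al. (2026) and Peng et al. (2026) prove deterministic bounds. We follow Wu et al. in fixing one hidden direction after each block of queries. We also use the flat regions of Woodworth and Srebro (2016), a variant of the chain of Carmon et al. (2021), and parallel chains as in Zhou and Gu (2019).

## 3. Preliminaries

We consider

$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x).$$

A query $(i,x)$ returns $f_i(x)$ exactly. Norms are Euclidean, and $x_0$ is the starting point. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\sigma$-strongly non-convex* if adding $\frac\sigma2\|x\|^2$ makes it convex.

### 3.1 Assumptions

**A1.** Each $f_i$ is $L_i$-smooth, and some upper bound $L\ge\max_iL_i$ is known.

**A2.** Each $f_i$ is convex, and $f$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$, where $R$ is known.

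**A3.** Each $f_i$ is $\sigma$-strongly non-convex, where $0<\sigma\le\min_iL_i$ is known, and $f(x_0)-\inf f\le\Delta$.

We always assume A1 and one of A2 and A3. Put $\rho=\epsilon/R^2$ under A2 and $\rho=2\sigma$ under A3, and define

$$g_i(x)=f_i(x)+\frac\rho2\|x-x_0\|^2,\qquad g=\frac1n\sum_ig_i,\qquad\beta_i=L_i+\rho .$$

In both cases $g_i$ is $\beta_i$-smooth and $\frac\rho2$-strongly convex.

### 3.2 ZO Gradient Estimation

Strong convexity lets us turn a finite difference into an exact lower bound. For $\xi>0$, set

$$\mu=\frac{2\sqrt{\rho\xi/d}}{L+\rho},\qquad \hat\nabla g_i(x)=\sum_{j=1}^d\frac{g_i(x+\mu e_j)-g_i(x)}\mu\, e_j .$$

Let $\mathrm{cut}_i(x,\xi)$ be the affine function $y\mapsto g_i(x)-\xi+\langle\hat\nabla g_i(x),y-x\rangle$. It costs $d$ queries once $g_i(x)$ is known.

**Lemma 1.** *We have $\|\hat\nabla g_i(x)-\nabla g_i(x)\|\le\sqrt{\rho\xi}$, and $\mathrm{cut}_i(x,\xi)\le g_i$ everywhere.*

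**Proof.** Each coordinate has error at most $(L+\rho)\mu/2$, which gives the first claim. At distance $t$ from $x$, the difference $g_i-\mathrm{cut}_i(x,\xi)$ is then at least $\frac\rho4t^2-\sqrt{\rho\xi}\,t+\xi\ge0$. ∎

## 4. Zeroth-Order Reduction Frameworks for Convex and Non-convex Problems

Each stage minimizes $g+\psi$, where $\psi$ is a known quadratic with Hessian $\gamma I$ and $\gamma>0$. A *certificate* $(x,\ell)$ consists of a point $x$, the values $g_i(x)$, and affine functions $\ell_i\le g_i$. Write $\bar\ell=\frac1n\sum_i\ell_i$. The *gap* of the certificate is

$$\begin{aligned}\mathrm{gap}_\psi(x,\ell)&=(g+\psi)(x)-\min(\bar\ell+\psi)\\&=(g-\bar\ell)(x)+\frac1{2\gamma}\|\nabla\bar\ell+\nabla\psi(x)\|^2 .\end{aligned}\tag{1}$$

It bounds the suboptimality of $x$ for $g+\psi$, and computing it needs no further queries.

**Definition 1 (ZOGD Property).** An algorithm $\mathcal A$ has the *ZO Gap Decrease* property with complexity $\mathcal C(\gamma)$ if, given $\psi$ and any certificate, it uses at most $\mathcal C(\gamma)$ queries and returns a certificate with at most half the gap.

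### 4.1 *GapRdct-C*: From Convex to Strongly Convex Problems

**Algorithm 1** (*GapRdct-C*)

1. Set $x=x_0$, $\ell_i=\mathrm{cut}_i(x_0,\epsilon)$ and $\gamma_0=\max\{\rho,\|\nabla\bar\ell\|/R\}$.
2. Let $\gamma_s=2^{-s}\gamma_0$, and let $S$ be the first index with $\gamma_S\le\rho/2$.
3. For $s=0,\dots,S$, set $\psi_s=\frac{\gamma_s}2\|\cdot-x_0\|^2$ and apply $\mathcal A$ to the current certificate until its gap is at most $\gamma_sR^2/2$.
4. Output $x$.

**Theorem 1.** *Suppose A1 and A2 hold and $\mathcal A$ has the ZOGD property. Algorithm 1 returns $x$ with $f(x)-f(x^*)\le\epsilon$, using at most*

$$n(d+1)+4\sum_{s=0}^S\mathcal C(\gamma_s)$$

*queries. Moreover, $\rho/4<\gamma_S\le\gamma_0\le\bar L+\rho$.*

### 4.2 *GapRdct-NC*: From Non-convex to Strongly Convex Problems

**Algorithm 2** (*GapRdct-NC*)

1. Set $\eta=\epsilon^2/(256\sigma)$, $x=x_0$ and $\ell_i=\mathrm{cut}_i(x_0,\eta)$.
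2. For $s=1,2,\dots$:
   - Set $\psi_s=2\sigma\|\cdot-x_{s-1}\|^2-\sigma\|\cdot-x_0\|^2$.
   - Apply $\mathcal A$ to the current certificate until its gap is at most $\eta$. Call its point $x_s$.
   - If $\sigma\|x_s-x_{s-1}\|^2\le\eta$, keep applying $\mathcal A$ until the gap is at most $\eta\sigma/L$, and output the resulting point.

**Theorem 2.** *Suppose A1 and A3 hold and $\mathcal A$ has the ZOGD property. Algorithm 2 returns $x$ with $\|\nabla f(x)\|\le\epsilon$, and its number of queries is at most*

$$n(d+1)+\mathcal O\Big(\frac{\sigma\Delta}{\epsilon^2}+\log\frac{2L}\sigma\Big)\,\mathcal C(2\sigma).$$

In *AdaptRdct-NC* every stage pays a logarithmic factor. Here the cost of each stage after the first is charged to the previous decrease of $f$, and only the last subproblem is solved to high accuracy.

## 5. Applications of the Reduction Frameworks

### 5.1 Zeroth-Order Greedy Algorithm

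The solver keeps two affine functions for each component: its latest cut $\ell_i$ and a running model $m_i$. It also keeps a weight $k_i$, which adapts to the smoothness of that component. In terms of the current state, define

$$K=\sum_ik_i,\qquad\theta=\frac1{2K},\qquad D_i=g_i-\ell_i,\qquad\Phi=\mathrm{gap}_\psi(x,m)+\frac1n\sum_iD_i(x).$$

**Algorithm 3** (ZO-Greedy)

*Input:* $\psi$ and a certificate $(x,\ell)$ with gap $G$. Set $m_i=\ell_i$ and $k_i=1$ for all $i$.

While $\Phi>G/2$:

1. Set $m_j^+=(1-\theta)m_j+\theta\ell_j$ for all $j$. Let $z=\arg\min(\bar m^++\psi)$ and $x^+=(1-\theta)x+\theta z$.
2. Query every $g_j(x^+)$ and compute $r_j=D_j(x^+)-(1-\theta)D_j(x)$. Let $i$ be the first index that maximizes $r_j/k_j$.
3. Set $\xi=n\Phi/(16K^2)$, $\ell'=\mathrm{cut}_i(x^+,\xi)$ and $\delta=\ell'-\ell_i$.
4. If $\|\nabla\delta\|^2>2n\gamma k_i^2(D_i(x^+)+\xi)$, *reject*: double $k_i$ and change nothing else.
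5. Otherwise *accept*: set $x=x^+$ and $m=m^+$, add $\delta/k_i$ to $m_i$, and set $\ell_i=\ell'$.

*Output:* $(x,m)$.

**Theorem 3 (Deterministic).** *Algorithm 3 has the ZOGD property with*

$$\mathcal C(\gamma)=9(n+d)K^*,\qquad K^*=n+3\sum_{i=1}^n\sqrt{\frac{\beta_i}{n\gamma}} .$$

The algorithm stores $\mathcal O(nd)$ numbers. The bound $L$ affects only its smoothing parameter $\mu$. When $n>d$, step 2 dominates the cost, and sampling the index avoids it.

**Theorem 4 (Sampled).** *If the $L_i$ are known, a randomized version of Algorithm 3 returns a certificate with at most half the input gap with probability one. It uses $\mathcal O(dK^*)$ queries in expectation.*

### 5.2 Applying the Reductions to ZO-Greedy

Both reductions use only $\gamma\ge\rho/4$, for which $K^*\le7n+3\sqrt{n\hat L/\gamma}$. Substituting this into Theorems 1 and 2, and summing a geometric series in the convex case, gives the main bounds.

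**Corollary 1.** *Suppose A1 and A2 hold and $n\le d$. GapRdct-C with ZO-Greedy deterministically finds $x$ with $f(x)-f(x^*)\le\epsilon$. Its function query complexity is*

$$\mathcal O\left(dn\log\Big(2+\frac{\bar LR^2}\epsilon\Big)+d\sqrt{\frac{n\hat LR^2}\epsilon}\right).$$

**Corollary 2.** *Suppose A1 and A3 hold and $n\le d$. GapRdct-NC with ZO-Greedy deterministically finds $x$ with $\|\nabla f(x)\|\le\epsilon$. Its function query complexity is*

$$\mathcal O\left(d\Big(n+\sqrt{n\hat L/\sigma}\Big)\Big(\frac{\sigma\Delta}{\epsilon^2}+\log\frac{2L}\sigma\Big)\right).$$

**Remark 1.** With the solver of Theorem 4, both corollaries hold for all $n$ and $d$ as bounds on the expected cost. For a deterministic method when $n>d$, split the components into $d$ blocks $B$ of nearly equal size and use the functions $\frac dn\sum_{i\in B}f_i$. One block value costs at most $2n/d$ queries, and $\sigma$ at most doubles. The corollaries then hold with $\hat L$ replaced by $(n/d)\bar L$. On ill-conditioned problems this still saves a factor $\sqrt d$ over the full-gradient bounds.

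## 6. Lower Bounds

In this section $x_0=0$. The algorithm may know all parameters and may query any point of $\mathbb R^d$. The constants $C$ and those hidden by $\Omega$ are absolute. The dimension $d$ is sufficiently large in terms of the other parameters.

**Theorem 5 (Convex).** *Let $L_{\min}=\min_iL_i$ satisfy $L_{\min}R^2\ge C\epsilon$. Every deterministic algorithm that guarantees $f(x)-f(x^*)\le\epsilon$ under A1 and A2 has worst-case query complexity*

$$\Omega\left(dn\log\frac{L_{\min}R^2}\epsilon+d\sqrt{\frac{n\hat LR^2}\epsilon}\right).$$

**Theorem 6 (Non-convex).** *Let $\sigma\Delta/\epsilon^2\ge C\sqrt{L/\sigma}$. Every deterministic algorithm that guarantees $\|\nabla f(x)\|\le\epsilon$ under A1 and A3 has worst-case query complexity*

$$\Omega\left(d\big(n\sigma+\sqrt{n\sigma\hat L}\big)\frac\Delta{\epsilon^2}\right).$$

Gu et al. (2021) also state bounds for ZO-SVRG and ZO-SAGA that are additive in $n$ and $d$. We omit these from the tables because they cannot hold for general finite sums.

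**Proposition 1.** *Let $n\ge2$ and let $d$ exceed an absolute constant. For every randomized algorithm making at most $nd/4$ queries, there are components $f_i(x)=\frac12\|x\|^2-\langle b_i,x\rangle$ with $\|x^*\|\le1$ on which its output satisfies*

$$2\big(f(x)-f(x^*)\big)=\|\nabla f(x)\|^2\ge1/5$$

*with probability at least $0.9$.*

At constant accuracy and $n=d$, the additive bounds would give $\mathcal O(d)$ queries, contradicting this proposition. Their proofs treat the gradient estimator as conditionally unbiased, although the iterate depends on the random directions in the stored estimates. This issue does not concern ZO-Varag, which uses coordinate differences.

## 7. Conclusion

When $n\le d$, function values are enough to decide which component gradient to estimate next. This yields deterministic accelerated algorithms for convex and non-convex finite sums, and their query complexity is optimal among deterministic methods in high dimension. We have not determined the deterministic complexity for $n>d$, nor the smallest dimension in which the lower bounds hold.

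## Appendix

Appendices A and B prove the two reductions. Appendix C analyzes ZO-Greedy. Appendix D proves the deterministic lower bounds, and Appendix E proves Proposition 1.

## Appendix A. Proof of *GapRdct-C*

**Proof of Theorem 1.** By Lemma 1, the initial cuts satisfy $\|\nabla\bar\ell\|\le\|\nabla f(x_0)\|+\rho R\le(\bar L+\rho)R$. This gives the bound on $\gamma_0$. The bound on $\gamma_S$ follows from $\gamma_0\ge\rho$ and the definition of $S$.

We claim that stage $s$ starts with gap at most $5\gamma_sR^2$, so that four calls suffice. For $s=0$, equation (1) bounds the gap by $\epsilon+\gamma_0R^2/2\le\frac32\gamma_0R^2$.

Now consider the certificate at the end of stage $s$. Let $p$ minimize $g+\psi_s$. Comparing its value with that of $x^*$ gives $\|p-x_0\|\le R$. The minimizer of $\bar\ell+\psi_s$ is $z=x_0-\nabla\bar\ell/\gamma_s$, and

$$\frac{\gamma_s}2\|p-z\|^2=(\bar\ell+\psi_s)(p)-\min(\bar\ell+\psi_s)\le\mathrm{gap}_{\psi_s}(x,\ell)\le\frac{\gamma_s}2R^2 .$$

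Hence $\|z-x_0\|\le2R$. Halving $\gamma_s$ does not increase the objective at $x$, and it lowers the minimum of the model by

$$\frac{\|\nabla\bar\ell\|^2}{2\gamma_s}=\frac{\gamma_s}2\|z-x_0\|^2\le2\gamma_sR^2 .$$

The next gap is therefore at most $\frac52\gamma_sR^2=5\gamma_{s+1}R^2$, which proves the claim.

Finally, the output satisfies

$$f(x)\le(g+\psi_S)(x^*)+\frac{\gamma_S}2R^2\le f(x^*)+\frac\rho2R^2+\gamma_SR^2\le f(x^*)+\epsilon .\qquad∎$$

## Appendix B. Proof of *GapRdct-NC*

**Proof of Theorem 2.** The stage objective $F_s=g+\psi_s=f+2\sigma\|\cdot-x_{s-1}\|^2$ is $3\sigma$-strongly convex and $5L$-smooth. The Hessian of $\psi_s$ is $2\sigma I$. Put $u_s=2\sigma\|x_s-x_{s-1}\|^2$.

Suppose stage $s$ is not the last, so that $u_s>2\eta$. The gap bound gives $f(x_s)+u_s\le f(x_{s-1})+\eta$, and hence

$$u_s\le2\big(f(x_{s-1})-f(x_s)\big).$$

These $u_s$ sum to at most $2\Delta$, so the algorithm terminates.

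Passing from $\psi_s$ to $\psi_{s+1}$ changes $\nabla\psi$ by $4\sigma(x_{s-1}-x_s)$. By (1) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, stage $s+1$ starts with gap at most $2\eta+4u_s\le5u_s$. Reaching gap $\eta$ takes at most $\lceil\log_2(5u_s/\eta)\rceil\le5u_s/\eta$ calls. These calls total at most $10\Delta/\eta$.

For the first stage, Lemma 1 and $\|\nabla f(x_0)\|^2\le2L\Delta$ bound the initial gap by $2\eta+L\Delta/\sigma$. That stage takes $\mathcal O(\Delta/\eta+\log(2L/\sigma))$ calls. The final refinement takes at most $\lceil\log_2(L/\sigma)\rceil$ calls. This proves the query bound.

Let $y$ be the output, produced in stage $s$. Both $y$ and $x_s$ lie within $\sqrt{\eta/\sigma}$ of the minimizer of $F_s$, so $\|y-x_{s-1}\|\le3\sqrt{\eta/\sigma}$. Smoothness gives $\|\nabla F_s(y)\|^2\le10L\cdot\eta\sigma/L$. Therefore

$$\|\nabla f(y)\|\le\sqrt{10\sigma\eta}+12\sqrt{\sigma\eta}\le16\sqrt{\sigma\eta}=\epsilon .\qquad∎$$

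## Appendix C. Proof of ZO-Greedy

We first show that the models remain valid and bound the effect of one step.

**Lemma 2.** *Throughout Algorithm 3, $\ell_j\le g_j$ and $m_j\le g_j$ for every $j$.*

**Proof.** The first claim follows from Lemma 1. For the second, it suffices to maintain

$$m_j-\ell_j/k_j\le(1-1/k_j)\,g_j .\tag{2}$$

Initially both sides vanish. Replacing $m_j$ by $m_j^+$ replaces the left side by a convex combination of itself and $(1-1/k_j)\ell_j$, which preserves (2). Adding $\delta/k_i$ to $m_i$ and $\delta$ to $\ell_i$ leaves the left side unchanged. Doubling $k_i$ adds $\ell_i/(2k_i)$ to the left side and $g_i/(2k_i)$ to the right side. ∎

**Lemma 3.** *Consider a step with any index $i$ and any $\xi>0$. It is accepted if $k_i^2\ge2\beta_i/(n\gamma)$. Whenever it is accepted, the new potential satisfies*

$$\Phi'\le(1-\theta)\Phi+\frac2n\Big(\sum_jr_j-K\frac{r_i}{k_i}\Big)+\frac{4K\xi}n .\tag{3}$$

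**Proof.** A nonnegative $\beta_i$-smooth function $h$ satisfies $\|\nabla h\|^2\le2\beta_ih$. Applying this at $x^+$ to $g_i-\ell_i$ and to $g_i-\ell'$ gives

$$\|\nabla\delta\|^2\le4\beta_i\big(D_i(x^+)+\xi\big).$$

This proves the first claim.

Write $\Lambda=\bar\ell+\psi$, $M=\bar m+\psi$ and $M^+=(1-\theta)M+\theta\Lambda$. Then

$$\Phi=\Lambda(x)-\min M+\frac2n\sum_jD_j(x).$$

Since $z$ minimizes $M^+$ and $\Lambda$ is convex,

$$\min M^+\ge(1-\theta)\min M+\theta\Lambda(z),\qquad\Lambda(x^+)\le(1-\theta)\Lambda(x)+\theta\Lambda(z).$$

Thus the potential $\Phi^+$ of the intermediate state $(x^+,m^+,\ell)$ obeys

$$\Phi^+\le(1-\theta)\Phi+\frac2n\sum_jr_j .\tag{4}$$

We now account for the new cut. We have $\delta(x^+)=D_i(x^+)-\xi$. We also have $\delta(x)\le D_i(x)$, because $\ell'\le g_i$. As $\delta$ is affine,

$$\theta\,\delta(z)=\delta(x^+)-(1-\theta)\delta(x)\ge r_i-\xi .$$

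The quadratic $M^+$ has Hessian $\gamma I$ and minimizer $z$. Using the acceptance test, we get

$$\begin{aligned}\min\Big(M^++\frac\delta{nk_i}\Big)-\min M^+&=\frac{\delta(z)}{nk_i}-\frac{\|\nabla\delta\|^2}{2\gamma n^2k_i^2}\\&\ge\frac{2K(r_i-\xi)}{nk_i}-\frac{D_i(x^+)+\xi}n .\end{aligned}$$

The value $(g+\psi)(x^+)$ does not change, while the term $D_i(x^+)/n$ in the definition of the potential becomes $\xi/n$. Hence

$$\Phi'-\Phi^+\le-\frac{2Kr_i}{nk_i}+\frac{(2+2K/k_i)\,\xi}n .$$

Adding (4) and using $K\ge k_i\ge1$ proves (3). ∎

**Proof of Theorem 3.** By Lemma 3, a weight is doubled only while $k_i^2<2\beta_i/(n\gamma)$. Thus $K\le K^*$ throughout. Each rejection increases $K$ by at least one, so there are at most $K^*$ rejections.

The greedy choice gives $\sum_jr_j=\sum_jk_j(r_j/k_j)\le Kr_i/k_i$, whatever the signs of the $r_j$. With the chosen $\xi$, inequality (3) becomes

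$$\Phi'\le\Big(1-\frac1{4K}\Big)\Phi .$$

By (1), initially $\Phi\le2G$. The loop therefore ends after at most $\lceil4K^*\ln4\rceil\le7K^*$ accepted steps. Every iteration costs $n+d$ queries. By Lemma 2, the output is a certificate with gap at most $\Phi\le G/2$. ∎

**Proof of Theorem 4.** Assume $G>0$. Fix

$$k_i=\max\Big\{1,\sqrt{2\beta_i/(n\gamma)}\Big\},\qquad\xi=\frac{nG}{64K^2}.$$

Then $K\le K^*$. Inequality (2) holds initially because $m_j=\ell_j\le g_j$, and every step is accepted.

Replace step 2 by drawing $i$ with probability $k_i/K$. The $r_j$ need not be computed, so a step costs $d+1$ queries. They do not depend on $i$, so the middle term in (3) has conditional mean zero. After $\lceil6K\rceil$ steps,

$$\mathbb E\,\Phi\le2e^{-3}G+G/8\le G/4 .$$

Now compute the gap with $n$ queries. By Markov's inequality, it is at most $G/2$ with probability at least $1/2$. If it is larger, restart from the input. ∎

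## Appendix D. Proof of the Deterministic Lower Bounds

For integers $a,N\ge1$, define a chain on $\mathbb R^N$ by

$$H(y)=\frac{a^2}2\sum_{t=1}^N(y_{t-1}-y_t)^2+\sum_{t=1}^NU(y_t),\qquad y_0=1 .$$

In the convex setting, $U=0$. In the non-convex setting, $U(0)=0$ and

$$U'(s)=-36\min\{|s|,(1-s)_+\}.$$

Then $U'$ is $36$-Lipschitz, $U\ge-9$ and $sU'(s)\ge-9$.

**Lemma 4.** *In the non-convex setting, $y_N=0$ implies $\|\nabla H(y)\|\ge\sqrt a/6$.*

**Proof.** Put $y_t=0$ for $t>N$, and let $h_t=a^2(y_{t-1}-2y_t+y_{t+1})-U'(y_t)$. Then $h_t=-\partial_tH(y)$ for $t\le N$, and $h_t=0$ afterwards.

Let $s\ge0$ be the last index with $y_s\ge1/2$. For $t>s$ we have $-U'(y_t)=36|y_t|$. For $t\ge s$ set $w_t=\varphi((t-s)/a)$, where $\varphi(u)=u/(1+u^2)$.

Direct differentiation gives $|\varphi''|\le6\varphi$ on $[0,\infty)$. If $|v-u|\le\min\{u,1\}$, then $0\le v\le2u$ and $1+u^2\le3(1+v^2)$, so $\varphi(v)\le6\varphi(u)$. It follows that

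$$a^2|w_{t-1}-2w_t+w_{t+1}|\le36w_t\qquad(t>s).$$

Summation by parts, with $w_s=0$, now gives

$$\sum_{t>s}w_th_t=a^2w_{s+1}y_s+\sum_{t>s}\Big(a^2(w_{t-1}-2w_t+w_{t+1})y_t+36w_t|y_t|\Big)\ge\frac a4 .$$

Also $\sum_tw_t^2\le\sum_{j\ge1}\min\{1/4,a^2/j^2\}\le2a$. Cauchy–Schwarz completes the proof. ∎

**The instances.** Take disjoint groups $I_j\subseteq[n]$, and give group $j$ a chain $H_j$ with parameters $a_j,N_j$. We use two layouts.

- *Separate:* every group is a singleton. Some components may belong to no group.
- *Shared:* there is one group, equal to $[n]$, with $a_1=1$.

Consider vectors $p_{i,t}$ for $i\in I_j$ and $1\le t\le N_j$. Call them *admissible* if:

- $\|p_{i,t}\|\le4$;
- each $v_{j,t}=|I_j|^{-1}\sum_{i\in I_j}p_{i,t}$ is a unit vector;
- vectors belonging to different pairs $(j,t)$ are orthogonal.

Write $y_{j,t}=\langle v_{j,t},x\rangle$ and $y_{j,0}=1$. For small $\tau>0$, put

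$$\omega(x)=\sqrt{1+\|x\|^2},\qquad[s]_x=\operatorname{sign}(s)\,\big(|s|-\tau\omega(x)\big)_+ .$$

Given $\lambda\ge0$, define for $i\in I_j$

$$\begin{aligned}f_i(x)={}&\frac{na_j^2}{2|I_j|}\sum_{t=1}^{N_j}\Big([y_{j,t-1}-\langle p_{i,t},x\rangle]_x^2-[y_{j,t}-\langle p_{i,t},x\rangle]_x^2\Big)\\&+\sum_{j',t}U\big([y_{j',t}]_x\big)+\frac{\lambda+\sqrt\tau}2\|x\|^2 .\end{aligned}\tag{5}$$

For a component in no group, omit the first line and read $a_j=0$ below. At $\tau=0$, averaging (5) over $i$ gives exactly

$$f^\circ(x)=\sum_jH_j(y_j)+\frac\lambda2\|x\|^2 .$$

In what follows, $\mathcal O$ and $o$ refer to $\tau\to0$. They may depend on $n$, $\lambda$ and the chains, but not on $d$ or the admissible vectors.

**Lemma 5.** *Let $u=0$ in the convex setting and $u=36$ otherwise. Fix $c\ge0$. For small $\tau$ the following hold.*

1. *Each $f_i$ has a Lipschitz gradient. Almost everywhere, its Hessian eigenvalues lie in $[\lambda-u,\ \lambda+u+4na_j^2+o(1)]$ in the separate layout, and in $[\lambda-u-25,\ \lambda+u+25+o(1)]$ in the shared layout.*
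2. *In the convex setting, let $x^\circ$ be the minimum-norm minimizer of $f^\circ$. Then $f$ has a minimizer of norm at most $\|x^\circ\|+o(1)$. If $f(x)\le\min f+c$, then $\tau\omega(x)=o(1)$ and $f^\circ(x)\le\min f^\circ+c+o(1)$.*
3. *In the non-convex setting, $f(0)-\inf f\le\sum_j(a_j^2/2+9N_j)+o(1)$. If $\|\nabla f(x)\|\le c$, then $\tau\omega(x)=o(1)$ and $\|\nabla f^\circ(x)\|\le2c+o(1)$.*

**Proof.** Each bracketed term has the form $\phi([s(x)]_x)$. Here $s$ is affine, $|s|=\mathcal O(\omega)$, $\phi'$ is Lipschitz, and $\phi(0)=\phi'(0)=0$. Such a term is continuously differentiable, and piecewise it equals $0$ or $\phi(s\pm\tau\omega)$.

We have $\|\nabla\omega\|\le1$ and $\|\nabla^2\omega\|\le1/\omega$. Hence the Hessian of the term is almost everywhere $q\,\nabla s\nabla s^\top+\mathcal O(\tau)$, where $q$ is zero or a value of $\phi''$. Its value and gradient differ from those of $\phi(s(x))$ by $\mathcal O(\tau\omega^2)$ and $\mathcal O(\tau\omega)$. Consequently,

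$$f=f^\circ+\frac{\sqrt\tau}2\|x\|^2+E,\qquad|E|=\mathcal O(\tau\omega^2),\qquad\|\nabla E\|=\mathcal O(\tau\omega).\tag{6}$$

For claim 1, in the separate layout $p_{i,t}=v_{j,t}$. The negative squares in (5) vanish, and the positive squares contribute curvature in $[0,4na_j^2]$. In the shared layout, orthogonality bounds the curvature of each of the two sums of squares by $(1+4)^2$. The $U$ terms contribute curvature in $[-u,u]$. These statements hold up to $\mathcal O(\tau)$, which the added curvature $\sqrt\tau$ dominates.

For claim 2, equation (6) shows that $f$ is coercive. It also shows that $f(x)\le f(x^\circ)+c$ implies

$$f^\circ(x)-\min f^\circ+\Big(\frac{\sqrt\tau}2-\mathcal O(\tau)\Big)\|x\|^2\le c+\frac{\sqrt\tau}2\|x^\circ\|^2+\mathcal O(\tau).$$

All assertions follow, with $c=0$ for the minimizer.

For claim 3, the initial gap follows from (6) and $U\ge-9$. Convexity of the quadratic part and $sU'(s)\ge-9$ give $\langle\nabla f^\circ(x),x\rangle\ge-\mathcal O(1)$. If $\|\nabla f(x)\|\le c$, taking the inner product with $x$ yields

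$$\sqrt\tau\|x\|^2\le c\|x\|+\mathcal O(1)+\mathcal O(\tau\omega^2).$$

Thus $\sqrt\tau\|x\|\le c+o(1)$, and (6) finishes the proof. ∎

**Lemma 6.** *Fix the chains and $\tau>0$. Let $d$ be sufficiently large, and put $b=\lfloor d/4\rfloor$ and $W=\sum_jN_j|I_j|$. Suppose a deterministic algorithm makes at most $bW/2$ queries. Then there are admissible vectors and a set $J$ of groups such that its output $\hat x$ on (5) satisfies*

$$\sum_{j\in J}N_j|I_j|\ge W/2,\qquad|\langle v_{j,N_j},\hat x\rangle|\le\tau\omega(\hat x)\quad(j\in J).$$

**Proof.** Divide the queries to group $j$ into rounds of $b|I_j|$ queries. We choose the vectors $p_{i,t}$, $i\in I_j$, when round $t\le N_j$ of that group ends.

Let $P_i$ project onto the orthogonal complement of all previously chosen vectors and all points queried at component $i$ during this round. Let $\bar P$ be the average of the $P_i$ over $I_j$. For $d\ge4W$,

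$$\operatorname{tr}\bar P\ge d-b-W\ge d/2 .$$

For a uniformly random unit vector $w$, the quantity $w^\top\bar Pw$ lies in $[0,1]$ and has mean at least $1/2$. So $\|\bar Pw\|\ge1/4$ with probability at least $1/3$. For any fixed $x$, the spherical cap bound gives

$$\Pr\big(|\langle P_iw,x\rangle|>\tau\|x\|/8\big)\le2e^{-\tau^2d/128}.$$

There are at most $dW$ earlier queries across all components. For large $d$, some $w$ therefore has $\|\bar Pw\|\ge1/4$ and avoids these events for every $i\in I_j$ and every earlier query.

Set $p_{i,t}=P_iw/\|\bar Pw\|$. These vectors are admissible. They and their mean have inner product at most $\tau\|x\|/2$ in absolute value with every earlier query $x$.

We can thus answer a query $(i,x)$ in round $t$ before making this choice. The choice will ensure $\langle p_{i,t},x\rangle=0$, which determines the $t$-th positive square in (5). Every other bracket that involves an unchosen vector involves only unchosen vectors. Its argument will have absolute value at most $\tau\|x\|$, so the bracket vanishes. All answers therefore agree with the final instance.

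When the algorithm stops, add $\hat x$ to the earlier queries in the cap condition and close all remaining rounds in the same way. Let $J$ consist of the groups that had not completed round $N_j$. Their last vectors have the required inner product with $\hat x$. Each other group used at least $bN_j|I_j|$ queries, which gives the bound on $J$. ∎

Below we take $\tau$ small and then $d$ large. We rescale an instance as $c_1f_i(c_2x)$, which multiplies its curvatures by $c_1c_2^2$.

**Proof of Theorem 5.** First use the separate layout with $\lambda=0$ and

$$N_i=a_i=\Big\lfloor\sqrt{L_iR^2/(100n\epsilon)}\Big\rfloor .$$

Components with $a_i=0$ belong to no group. Let $A=\sum_ia_i$, and suppose $A>0$. The function $f^\circ$ has minimum zero, and $\|x^\circ\|^2=A$. By Cauchy–Schwarz,

$$H_i(y_i)\ge\frac{a_i}2(1-y_{i,N_i})^2 .$$

Suppose $bA/2$ queries gave error at most $A/5$. Lemmas 5 and 6 would then imply $A/4-o(1)\le f^\circ(\hat x)\le A/5+o(1)$, a contradiction.

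Take $c_1=5\epsilon/A$ and $c_2=2\sqrt A/R$. The rescaled instance has a minimizer within distance $R$. Its components are convex with smoothness at most $80na_i^2\epsilon/R^2+o(1)\le L_i$. Hence at least $bA/2$ queries are necessary. This is also true, trivially, when $A=0$.

Next use the shared layout with $\lambda=25$ and

$$N=\Big\lfloor\log_{729}\frac{L_{\min}R^2}{5\epsilon}\Big\rfloor\ge1 .$$

The components are convex and $51$-smooth. Since $f^\circ(0)=1/2$, we have $\|x^\circ\|\le1/5$. The chain coordinates of $x^\circ$ are nonnegative, because taking absolute values does not increase $f^\circ$. The optimality equations give $27y_t\ge y_{t-1}$, so $y_N\ge27^{-N}$.

By $25$-strong convexity of $f^\circ$ and Lemmas 5 and 6, $bnN/2$ queries cannot give error $12\cdot729^{-N}$. Take $c_1=L_{\min}R^2/51$ and $c_2=1/R$. The rescaled instance satisfies A1 and A2, and this error level becomes at least $\epsilon$.

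The complexity is thus at least $\frac b2\max\{A,nN\}$. Since $A+n\ge\frac1{10}\sqrt{n\hat LR^2/\epsilon}$, the theorem follows. ∎

**Proof of Theorem 6.** Set $\lambda=0$ and $T=\lfloor\sigma\Delta/(4\cdot10^5\epsilon^2)\rfloor$. Use either the shared layout, or the separate layout with $a_i=\lfloor\sqrt{L_i/(n\sigma)}\rfloor$. In both cases take $N_j=Ta_j$ and $A=\sum_ja_j$. We may assume $A>0$.

For large $C$, the hypothesis ensures $T\ge\max_ja_j$. Lemma 5 then bounds the initial gap by $10TA$.

Suppose $bW/2$ queries gave $\|\nabla f(\hat x)\|\le\sqrt A/20$. In either layout, the set $J$ of Lemma 6 satisfies $\sum_{j\in J}a_j\ge A/2$. By Lemma 5, the last coordinates of these chains are $o(1)$. Lemma 4 and the Lipschitz continuity of $\nabla H_j$ give

$$\sqrt{A/72}-o(1)\le\|\nabla f^\circ(\hat x)\|\le\sqrt A/10+o(1),$$

a contradiction.

Choose $c_1,c_2$ so that $c_1c_2^2=\sigma/100$ and $c_1c_2\sqrt A/20=\epsilon$. The initial gap becomes at most $4\cdot10^5\,T\epsilon^2/\sigma\le\Delta$. By Lemma 5 and $L_i\ge\sigma$, every rescaled component is $L_i$-smooth and $\sigma$-strongly non-convex.

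The two layouts therefore require at least

$$\frac{bTn}2\qquad\text{and}\qquad\frac{bT}2\sum_i\Big\lfloor\sqrt{L_i/(n\sigma)}\Big\rfloor$$

queries, respectively. Their maximum is $\Omega(dT(n+\sqrt{n\hat L/\sigma}))$. ∎

## Appendix E. Proof of Proposition 1

Let $w\sim N(0,I/(2d))$, and let $\zeta_1,\dots,\zeta_n$ be independent standard Gaussian vectors, independent of $w$. Set $b_i=w+n(\zeta_i-\bar\zeta)$, so that $x^*=w$.

Fix the algorithm's random seed. Each query is a linear measurement of one $b_i$, chosen from the earlier answers. The posterior is therefore the Gaussian prior conditioned on the realized measurements.

Some component $i$ receives at most $d/4$ queries. Let $V$ be their span. Condition further on the projection of $b_i$ onto $V$ and on all $b_j$ with $j\ne i$.

On $V^\perp$, the mean of these $b_j$ is sufficient for $w$. It equals $w$ plus independent noise of variance $n/(n-1)\ge1$ per coordinate. Hence $w$ has isotropic conditional variance at least $1/(2d+1)\ge1/(3d)$ on $V^\perp$, a subspace of dimension at least $3d/4$.

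Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Thus

$$\Pr\big(\|\hat x-w\|^2<1/5\big)\le\Pr\big(\chi^2_{\lceil3d/4\rceil}<3d/5\big)\to0\qquad(d\to\infty).$$

Also $\Pr(\|w\|>1)\to0$. Averaging over the seed and the instance gives the required $b_1,\dots,b_n$. ∎

## References

Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. *NeurIPS*, 2016.

Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, 2021.

Y. Chen, A. Orvieto, and A. Lucchi. An accelerated DFO algorithm for finite-sum convex functions. *ICML*, 2020.

L. Condat and P. Richtárik. Convergence analysis of the ProbAbilistic Gradient Estimator algorithm for weakly convex finite-sum optimization. arXiv:2509.00737, 2025.

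Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

D. Drusvyatskiy, M. Fazel, and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM Journal on Optimization*, 2018.

C. Dünner, T. Parnell, and M. Jaggi. Efficient use of limited-memory accelerators for linear learning on heterogeneous systems. *NeurIPS*, 2017.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

B. Gu, X. Wei, S. Gao, Z. Xiong, C. Deng, and H. Huang. Black-box reductions for zeroth-order gradient algorithms to achieve lower query complexity. *Journal of Machine Learning Research*, 22:1–47, 2021.

B. Gu, X. Wei, H. Zhang, Y. Chang, and H. Huang. Obtaining lower query complexities through lightweight zeroth-order proximal gradient algorithms. arXiv:2410.02559, 2024.

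K. Ji, Z. Wang, Y. Zhou, and Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv preprint, 2023.

G. Lan and Y. Zhou. Random gradient extrapolation for distributed and stochastic optimization. *SIAM Journal on Optimization*, 2018.

H. Lin, J. Mairal, and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *Journal of Machine Learning Research*, 2018.

H. Lu, R. Freund, and V. Mirrokni. Accelerating greedy coordinate descent methods. *ICML*, 2018.

Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

C. Song, Y. Jiang, and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. *NeurIPS*, 2020.

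B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.

S. Zhang and Y. Tang. ZO-AIVR: Zeroth-order accelerated incremental variance reduction for composite finite-sum optimization. arXiv:2612.50096, 2027.

D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.
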